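\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\pred}{\mathrm{pred}}
\newcommand{\ared}{\mathrm{ared}}
\newcommand{\ATR}{A${}_{\mathrm{tr}}$}

\title{On the First-Order Convergence of Globalized ASPIN --\\ A Short Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The globalized ASPIN method of Gross and Krause is a parallel trust-region strategy for non-convex minimization in which a second radius controls a non-linearly preconditioned gradient. Its convergence theorem states that the gradients tend to zero. Such results are usually proved in two stages: first for a subsequence, and then for the whole sequence by summing decreases along the path of the iterates. Here, we prove the theorem in one stage, for the same algorithm and under the same assumptions. We add to the trust-region radius a multiple of the distance to a given non-critical point. No accepted step can decrease this sum, and no step is rejected while it is small. Hence it stays away from zero, which prevents the iterates from accumulating at that point.
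\end{abstract}

\section{Introduction}

Non-linear domain decomposition methods distribute a large problem over many processors, each of which works on a small non-linear problem of its own. We are concerned with the convergence of such a method for
\begin{equation}\label{eq:problem}
  u\in\R^n:\quad J(u)=\min!,
\end{equation}
where $J:\R^n\to\R$ is continuously differentiable and possibly non-convex.

The additively preconditioned inexact Newton method (ASPIN) of Cai and Keyes~\cite{CK} builds the right-hand side of a Newton step from local corrections. Gross and Krause~\cite{GK} globalized it by passing to a trust-region model with a perturbed gradient. As in earlier work on inexact gradients, e.g.~\cite{Toint}, the perturbation is bounded by a radius, but in their method this radius has its own update rule. Their main result \cite[Theorem~6.5]{GK} is that the iterates satisfy $\nabla J(u_i)\to0$.

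Their proof has two stages. They first establish $\liminf\norm{\nabla J(u_i)}=0$, and then refer to the reasoning of \cite[Theorem~6.6]{UUH} for the full limit. This division goes back to Powell~\cite{Powell} and Thomas~\cite{Thomas}, cf.~\cite[Section~6.4]{CGT}, and is kept in recent analyses such as \cite[Theorem~4.6]{Antil} and \cite[Theorems~2.4 and~3.2]{RB}. The first stage bounds the radius from below, supposing that \emph{all} late gradients are large. That bound says nothing about a sequence which oscillates between small and large gradients. The second stage therefore isolates the passages from large to small gradients, compares step lengths with decreases of $J$, and sums over each passage. The variant of Shultz, Schnabel and Byrd~\cite{SSB}, cf.~\cite[Theorem~4.6]{NW}, works in a ball and has the same two parts: the iterates must leave the ball, and the decreases are summed along their way out. The second stage can be avoided by changing the algorithm, for instance by restoring a minimal radius after each accepted step~\cite{FMS} or by scaling the radius with the gradient norm~\cite{CLR}. The method of~\cite{GK} does neither.

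Here, we show that the second stage can be dropped for the method as it stands. We apply the classical lower bound argument to the quantity
\[
  \text{radius}\;+\;(\gamma_2-1)\cdot\text{distance to }\bar u,
\]
where $\gamma_2>1$ is the expansion factor of the radius and $\bar u$ is any non-critical point. An accepted step gains in the first term at least what it loses in the second. The resulting lower bound holds at every iteration, wherever the iterates have been before, and the full limit follows directly.

The closest argument known to us is that of Kungurtsev, Rinaldi and Zeffiro for direct search \cite[Theorem~3.1]{KRZ}. It already contains the idea that expansion controls the distance travelled. They show that the step sizes tend to zero, bound the gradient at unsuccessful iterations, and transfer this bound to the other iterations by summing a geometric series. In our setting the radii need not tend to zero, and we use expansion through a single one-step inequality instead. The estimate that small steps are accepted, Lemma~\ref{lem:success}, is of the standard kind found in \cite{CGT,GK}. Our contribution is the use of the above quantity in Lemma~\ref{lem:bound}. The proof is self-contained and relies on none of the cited results.

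\section{The Globalized ASPIN Method}\label{sec:method}

We recall Algorithm~2 of \cite{GK} and its assumptions. Norms are Euclidean, $u_i$ is the $i$-th iterate, and $g_i=\nabla J(u_i)$. The method has a global radius $\Delta_i^G>0$, a local radius $\Delta_i^L>0$, and fixed parameters
\[
  0<\gamma_1<1<\gamma_2,\qquad 0<\eta<1,\qquad 0<\beta_2<\beta_1 .
\]

\subsection{The Preconditioned Gradient and the Model}

The subdomain corrections are combined into a \emph{preconditioned gradient} $\tilde g_i$, which is required to satisfy
\begin{equation}\label{eq:error}
  \norm{\tilde g_i-g_i}\le\Delta_i^L .
\end{equation}
Nothing else about the decomposition matters below, so we allow any such vector. With a symmetric matrix $B_i=B(u_i)$, the predicted and actual reductions of a correction $s_i$ are
\[
  \pred_i=-\langle\tilde g_i,s_i\rangle-\tfrac12\langle s_i,B_is_i\rangle,
  \qquad
  \ared_i=J(u_i)-J(u_i+s_i).
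\]
The correction is required to satisfy the Cauchy-type conditions
\begin{equation}\label{eq:step}
  \norm{s_i}\le\Delta_i^G,\qquad
  \pred_i\ge\beta_1\norm{\tilde g_i}\min\{\norm{\tilde g_i},\Delta_i^G\}.
\end{equation}

\subsection{Acceptance Tests and Radius Updates}

Iteration $i$ is \emph{successful} if it passes both the gradient test and the ratio test,
\begin{align}
  \beta_1\norm{\tilde g_i}\min\{\norm{\tilde g_i},\Delta_i^G\}
    &\ge\beta_2\norm{g_i}\min\{\norm{g_i},\Delta_i^G\},\tag{G}\label{G}\\
  \ared_i&\ge\eta\,\pred_i .\tag{R}\label{R}
\end{align}
We have written \eqref{R} without a quotient so that it is also defined when $\pred_i=0$. The radii are updated by
\begin{align}
  \Delta_{i+1}^L&=
  \begin{cases}
    \min\{\Delta_i^G,\gamma_2\Delta_i^L\}&\text{if \eqref{G} holds},\\
    \min\{\Delta_i^G,\gamma_1\Delta_i^L\}&\text{if \eqref{G} fails},
  \end{cases}\label{eq:updL}\\
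  \Delta_{i+1}^G&=
  \begin{cases}
    \gamma_2\Delta_i^G&\text{if \eqref{R} and \eqref{G} hold},\\
    \Delta_i^G&\text{if \eqref{R} holds and \eqref{G} fails},\\
    \gamma_1\Delta_i^G&\text{if \eqref{R} fails}.
  \end{cases}\label{eq:updG}
\end{align}
Algorithm~\ref{alg} collects these rules. Since the result is asymptotic, we omit the stopping test.

\begin{algorithm}[ht]
\caption{Globalized ASPIN (Gross and Krause)}\label{alg}
\begin{algorithmic}[1]
\Require $u_0\in\R^n$ and $\Delta_0^G,\Delta_0^L>0$
\For{$i=0,1,2,\dots$}
  \State Form $\tilde g_i$ from the subdomain corrections, subject to \eqref{eq:error}.
  \State Find $s_i$ satisfying \eqref{eq:step}.
  \State Set $u_{i+1}=u_i+s_i$ if \eqref{G} and \eqref{R} hold, and $u_{i+1}=u_i$ otherwise.
  \State Update the radii by \eqref{eq:updL} and \eqref{eq:updG}.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Assumptions}

As in \cite{GK}, $J$ is the continuously differentiable function of \eqref{eq:problem}, and we assume the following.
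\begin{description}
\item[(\ATR1)] The level set $\mathcal L=\{u\in\R^n: J(u)\le J(u_0)\}$ is compact.
\item[(\ATR2)] The gradient $\nabla J$ is continuous and bounded on $\mathcal L$.
\item[(\ATR3)] There is $C_B>0$ such that $\norm{B_i}\le C_B$ whenever $u_i\in\mathcal L$.
\end{description}

\section{Convergence to First-Order Critical Points}\label{sec:convergence}

We begin with three immediate consequences of the rules. First, \eqref{R}, \eqref{eq:step} and \eqref{G} give
\begin{equation}\label{eq:decrease}
  J(u_i)-J(u_{i+1})\ge\eta\beta_2\norm{g_i}\min\{\norm{g_i},\Delta_i^G\}
  \qquad\text{for successful } i .
\end{equation}
Thus $J(u_i)$ is non-increasing and all iterates lie in $\mathcal L$. Second, \eqref{eq:updL} and \eqref{eq:updG} give
\begin{equation}\label{eq:radii}
  \Delta_i^L\le\Delta_{i-1}^G\le\Delta_i^G/\gamma_1\qquad\text{for } i\ge1 .
\end{equation}
Third, with $\theta=\sqrt{\beta_2/\beta_1}\in(0,1)$,
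\begin{equation}\label{eq:pass}
  \Delta_i^L\le(1-\theta)\norm{g_i}\quad\Longrightarrow\quad\text{\eqref{G} holds}.
\end{equation}
Indeed, \eqref{eq:error} then yields $\norm{\tilde g_i}\ge\theta\norm{g_i}$, hence also $\min\{\norm{\tilde g_i},\Delta_i^G\}\ge\theta\min\{\norm{g_i},\Delta_i^G\}$, and the product of these two inequalities is \eqref{G}. The threshold in \eqref{eq:pass} appears in the first of the four cases in the proof of \cite[Lemma~6.1]{GK}; as we see, it covers all four.

Now fix a point $\bar u\in\mathcal L$ with $\nabla J(\bar u)\ne0$ and define
\begin{equation}\label{eq:phi}
  \Phi_i=\Delta_i^G+(\gamma_2-1)\norm{u_i-\bar u}.
\end{equation}
If $\Phi_i$ is small, the algorithm tries a short step near a non-critical point. The first lemma confirms that such a step is accepted.

\begin{lem}\label{lem:success}
Let (\ATR3) hold. There is $\delta\in(0,\Delta_0^G)$ such that every iteration with $\Phi_i\le\delta$ is successful.
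\end{lem}

\begin{proof}
Let $\varepsilon=\frac12\norm{\nabla J(\bar u)}$. Let $U_\delta$ be the closed ball about $\bar u$ of radius $\delta+\delta/(\gamma_2-1)$, and let $\omega(\delta)$ be the diameter of $\nabla J(U_\delta)$. By continuity, $\omega(\delta)\to0$ as $\delta\to0$. Choose $\delta\in(0,\Delta_0^G)$ so small that
\[
  e:=\omega(\delta)+\delta/\gamma_1+\tfrac12C_B\delta
  \;\le\;\varepsilon\min\{1-\theta,\,(1-\eta)\beta_2\}.
\]
Suppose that $\Phi_i\le\delta$. Then $\Delta_i^G\le\delta$, so $i\ge1$, and the segment from $u_i$ to $u_i+s_i$ lies in $U_\delta$. Using \eqref{eq:radii}, we obtain
\[
  \norm{g_i}\ge2\varepsilon-\omega(\delta)\ge\varepsilon\ge\Delta_i^G,
  \qquad
  \Delta_i^L\le\delta/\gamma_1\le(1-\theta)\norm{g_i}.
\]
Hence \eqref{G} holds by \eqref{eq:pass}, and with \eqref{eq:step} it gives $\pred_i\ge\beta_2\varepsilon\Delta_i^G$.

By the mean value theorem, $\ared_i=-\langle\nabla J(\xi),s_i\rangle$ for some $\xi\in U_\delta$. Therefore
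\begin{align*}
  \pred_i-\ared_i
  &=\langle\nabla J(\xi)-g_i,s_i\rangle+\langle g_i-\tilde g_i,s_i\rangle
    -\tfrac12\langle s_i,B_is_i\rangle\\
  &\le e\,\Delta_i^G\le(1-\eta)\,\pred_i ,
\end{align*}
which is \eqref{R}.
\end{proof}

The next lemma is the key step, and it explains the weight $\gamma_2-1$ in \eqref{eq:phi}.

\begin{lem}\label{lem:bound}
Let (\ATR3) hold and let $\delta$ be as in Lemma~\ref{lem:success}. Then $\Phi_i\ge\gamma_1\delta$ for all $i$.
\end{lem}

\begin{proof}
If iteration $i$ is successful, the iterate moves by at most $\Delta_i^G$, so
\begin{equation}\label{eq:key}
  \Phi_{i+1}\ge\gamma_2\Delta_i^G+(\gamma_2-1)\bigl(\norm{u_i-\bar u}-\Delta_i^G\bigr)=\Phi_i .
\end{equation}
Otherwise $u_{i+1}=u_i$ and $\Delta_{i+1}^G\ge\gamma_1\Delta_i^G$, so $\Phi_{i+1}\ge\gamma_1\Phi_i>\gamma_1\delta$ by Lemma~\ref{lem:success}. Since $\Phi_0\ge\Delta_0^G>\delta$, the claim follows by induction.
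\end{proof}

We can now prove \cite[Theorem~6.5]{GK}.

\begin{thm}\label{thm:main}
Under (\ATR1), (\ATR2) and (\ATR3), the iterates of Algorithm~\ref{alg} satisfy
\[
  \lim_{i\to\infty}\norm{g_i}=0 .
\]
\end{thm}

\begin{proof}
Suppose not. Since $\mathcal L$ is compact and $\nabla J$ is continuous, the iterates have an accumulation point $\bar u\in\mathcal L$ with $\nabla J(\bar u)\ne0$. Define $\Phi_i$ by \eqref{eq:phi} for this point.

Assume first that infinitely many iterations are successful. The iterate does not change until the next successful iteration, so $u_i\to\bar u$ along a subsequence of successful indices. The values $J(u_i)$ are monotone and bounded, so the left-hand side of \eqref{eq:decrease} tends to zero. Along the subsequence we have $\norm{g_i}\to\norm{\nabla J(\bar u)}>0$, hence $\Delta_i^G\to0$, and hence $\Phi_i\to0$. This contradicts Lemma~\ref{lem:bound}.

Assume now that only finitely many iterations are successful. For large $i$ we have $u_i=\bar u$, and $\Delta_i^G=\Phi_i$ is never increased. By Lemma~\ref{lem:bound}, it is multiplied by $\gamma_1$ only finitely often. Thus, for all large $i$, \eqref{R} holds and consequently \eqref{G} fails. Then $\Delta_i^L\to0$ by \eqref{eq:updL}, while $g_i=\nabla J(\bar u)\ne0$. This contradicts \eqref{eq:pass}.
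\end{proof}

\begin{remark}
The limit in Theorem~\ref{thm:main} is what \cite{GK} means by convergence to a first-order critical point. It says that every accumulation point is critical, and does not assert that there is only one. The subsequence result \cite[Theorem~6.4]{GK} is a consequence of it.
\end{remark}

\begin{remark}
For $\tilde g_i=g_i$ the test \eqref{G} always holds, so the proof also covers the ordinary trust-region method \cite[Algorithm~1]{GK}. The argument uses $\gamma_2>1$, which both algorithms of \cite{GK} prescribe. Unlike the argument of Thomas, it does not apply to variants that never enlarge the radius.
\end{remark}

\section{Conclusions}

We proved the convergence theorem for globalized ASPIN with the original update rules, arbitrary positive initial radii, and no Lipschitz condition on the gradient. The proof has only the ingredients of the usual $\liminf$ argument: small steps are accepted, an induction gives a lower bound, and sufficient decrease contradicts that bound. Because the induction is carried out for $\Phi_i$, these ingredients already yield the full limit. The entire second stage of the usual proof, with its exit indices and its summation along the path, is replaced by the triangle inequality in \eqref{eq:key}.

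\end{document}
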